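\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\setlist{itemsep=0pt,topsep=.6ex,leftmargin=5ex}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{On Exactness of the Sign Relaxation in Coordinate Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fixed points of Werner's coordinate minimization of a maximum of affine functions satisfy only the sign relaxation of the optimality condition. We determine for which coefficient matrices this can be improved to global optimality. We consider maxima of univariate convex piecewise-affine functions of the components of $Ax$ and of the individual variables, and call $A\in\R^{m\times n}$ exact if the sign relaxation implies optimality for all such objectives. We show that $A$ is exact iff every minor with terms of both signs vanishes. For every other matrix we construct an objective with an arbitrarily bad fixed point. We then prove that the exact matrices are precisely the iterated 2-sums of matrices satisfying a cycle condition known from chemical reaction networks. This class is narrow. An exact matrix with no singular zero-free $2\times2$ submatrix has at most $2(m+n)-3$ non-zeros. If, in addition, its graph is 2-connected and all its rows and columns have at least three non-zeros, then up to permutation and scaling it is a $4\times4$ skew-symmetric matrix from one explicit family. Exactness of $\{-1,0,1\}$-matrices is decidable in polynomial time. The one-sided variant of exactness is coNP-complete, already for integer matrices with two non-zeros per row.
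\end{abstract}

\section{Introduction}

{\em Coordinate minimization\/} optimizes a function by changing one variable at a time. On a non-differentiable convex function it can stop far from the minimum~\cite{Warga}. Nevertheless, it is the basis of max-sum diffusion and related message-passing algorithms, which perform well on large sparse linear programs. Werner~\cite{Werner17} extended max-sum diffusion to any pointwise maximum of affine functions. He showed that the fixed points of the resulting algorithm satisfy the {\em sign relaxation\/} of the condition $0\in\partial f(x)$, in which only the signs of the active gradients are retained. Vor\'a\v{c}ek and Werner~\cite{VW} later proved that bounded iterates converge to a fixed point.

In some cases the fixed points are global minimizers. Examples are the dual LP relaxations of pairwise energy minimization with two labels or with submodular terms. Dlask and Werner~\cite{DW} added a class of linear programs with coefficients in $\{-1,0,1\}$ and at most two of them non-zero per variable. They observed that no succinct characterization of the exactly solved problems was within reach.

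We ask how far such results can go if the assumption concerns only the coefficient matrix. Given a matrix $A\in\R^{m\times n}$ with rows $a_1^T,\ldots,a_m^T$, we consider all objectives
\begin{equation}
f(x)=\max\{\,g_1(a_1^Tx),\ldots,g_m(a_m^Tx),\;h_1(x_1),\ldots,h_n(x_n)\,\}
\label{eq:f}
\end{equation}
with univariate convex piecewise-affine $g_i$ and $h_j$. A typical case is the largest violation of a system $l\le Ax\le u$ with bounds on the variables. We call $A$ {\em exact\/} if the sign relaxation implies optimality for every such~$f$.

We give a complete description of the exact matrices (Theorem~\ref{th:main}), and construct a non-optimal fixed point for every matrix outside this class. The description shows that the restriction to two non-zeros is close to necessary. Unless it contains a dense block of rank one, an exact matrix has fewer than $2(m+n)$ non-zeros. If its graph is also 2-connected, then some row or column has only two non-zeros, with a single exceptional family of $4\times4$ matrices (Theorem~\ref{th:sparse}). We also show that exact $\{-1,0,1\}$-matrices can be recognized in polynomial time (Theorem~\ref{th:poly}). If only non-decreasing $g_i$ are admitted, the recognition problem for integer matrices is coNP-complete (Theorem~\ref{th:hard}).

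The class we arrive at has appeared in a different field. Exact matrices turn out to be the {\em strongly sign determined\/} matrices of Banaji, Donnell and Baigent~\cite{BDB}, introduced to exclude multiple equilibria of chemical reaction systems. Our blocked directions are a counterpart of the discordance of Shinar and Feinberg~\cite{SF}, whose relation to minors is known~\cite{BP}. Banaji and Craciun~\cite{BC} proved that a cycle condition of Craciun and Feinberg~\cite{CF} is sufficient, but not necessary, for a matrix to be strongly sign determined. We reprove what we need of these facts. For totally unimodular matrices, our class reduces to the {\em strongly unimodular\/} matrices~\cite{CHI}, which were decomposed in~\cite{CR,CLP}. Our decomposition extends this to real matrices, and Proposition~\ref{th:split} adapts the idea of Conforti and Rao~\cite{CR}. To our knowledge, the link to coordinate minimization, the decomposition in the real case (which is a converse to the result of~\cite{BC}), and Theorems~\ref{th:cube}--\ref{th:hard} are new.

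Two limits of our negative results should be noted. They assert that a bad fixed point exists, not how often it is reached. They also use the freedom to choose $g_i$ and $h_j$, so they do not apply to problem classes that restrict the offsets or omit the terms $h_j$, such as the two LP relaxations above.

\section{Exactness of the Sign Relaxation}

We write $[n]=\{1,\ldots,n\}$, and $e_j$ for the $j$-th unit vector. In~\eqref{eq:f}, each $g_i$ and $h_j$ is given as a maximum of finitely many affine functions, and each $h_j$ has both a positive and a negative slope. Thus $f$ has bounded sublevel sets. It is a maximum of affine functions, called its {\em pieces\/}, whose gradients are multiples of the vectors $a_i$ and~$e_j$.

We recall the notions from~\cite{Werner17}. A set $Y\subseteq\R^n$ is {\em consistent\/} if in every coordinate either all its elements vanish or both signs occur. A point $x$ satisfies the {\em sign relaxation\/} if the gradients of the pieces active at $x$ have a non-empty consistent subset. The {\em unique rule\/} updates $x_j$ by minimizing the maximum of the pieces that depend on~$x_j$. So $x$ is a {\em fixed point\/} iff, for every~$j$, the largest piece increasing in $x_j$ and the largest piece decreasing in $x_j$ have the same value at~$x$.

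Every fixed point satisfies the sign relaxation~\cite{Werner17}. If every variable occurs with both signs, the coordinates are visited cyclically and the iterates are bounded, then they converge to a fixed point \cite[Theorem~2.9]{VW}. For the functions~\eqref{eq:f} the iterates are bounded, since $f$ never increases.

\begin{definition}
Matrix $A$ is {\em exact\/} if, for every function~\eqref{eq:f}, every point satisfying the sign relaxation is a minimizer. It is {\em one-sidedly exact\/} if this holds whenever all $g_i$ are non-decreasing.
\end{definition}

\begin{definition}
A vector $d\in\R^n\setminus\{0\}$ is a {\em blocked direction\/} of $A$ if for every $j$ with $d_j\ne0$ there is $i$ such that $(a_{ij}d_j)(a_i^Td)<0$. It is {\em one-sidedly blocked\/} if $i$ can always be chosen so that $a_{ij}d_j>0>a_i^Td$.
\end{definition}

\begin{proposition}
\label{th:blocked}
For every matrix $A$, the following holds:
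\begin{itemize}
\item If $A$ has no [one-sidedly] blocked direction, then it is [one-sidedly] exact. Hence, for every function~\eqref{eq:f} [with non-decreasing $g_i$], cyclic coordinate minimization with the unique rule converges to a minimizer from every initial point.
\item Otherwise, for every $M>0$ there is a function~\eqref{eq:f} [with non-decreasing $g_i$] for which $x=0$ is a fixed point and $f(0)-\min f\ge M$. All slopes of its $g_i$ and $h_j$ are $\pm1$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $x$ is not a minimizer, yet a non-empty set $Y$ of gradients active at $x$ is consistent. There is $d$ such that $y^Td<0$ for all $y\in Y$. This stays true if we set $d_j=0$ in all coordinates in which $Y$ vanishes. Let $d_j\ne0$. By consistency, some $y\in Y$ has $y_jd_j>0$. As $y^Td<0$, this $y$ is not a multiple of a unit vector. So $y=\alpha a_i$ for some $i$ and $\alpha\ne0$ [$\alpha>0$]. Hence $d$ is [one-sidedly] blocked. This proves the first claim.

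Let $d$ be [one-sidedly] blocked. Let $U$ consist of all vectors $\pm a_i$ [only the vectors $a_i$], and let $Y_0=\{\,y\in U\mid y^Td<0\,\}\ne\emptyset$. For every coordinate $j$ in which $Y_0$ has exactly one of the two signs, add the vector $e_j$ or $-e_j$ that has the other sign. The resulting set $Y$ is consistent. If $d_j\neq0$, then $Y_0$ has the sign of $d_j$ in coordinate~$j$, so the added vector $y$ satisfies $y^Td<0$. If $d_j=0$, we achieve this by changing $d_j$ slightly. Thus we may assume that $y^Td<0$ for all $y\in Y$.

For $\beta>0$, let $f$ have the pieces $y^Tx$ for $y\in Y$ and the pieces $y^Tx-\beta$ for $y\in U\cup\{\pm e_1,\ldots,\pm e_n\}$. At $x=0$, the two sides of the fixed point condition for coordinate $j$ both equal $-\beta$ if $Y$ vanishes in~$j$, and both equal $0$ otherwise. We have $f(0)=0$ and $f(\epsilon d)<0$ for small $\epsilon>0$. Finally, $\min f$ is proportional to~$\beta$.
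\end{proof}

\section{Structure of Exact Matrices}

A {\em line\/} of a matrix is a row or a column. To {\em scale\/} a line is to multiply it by a non-zero number. The {\em terms\/} of a minor are the summands of its Leibniz expansion. A minor is {\em mixed\/} if it has both a positive and a negative term.

Let $G(A)$ be the bipartite graph whose vertices are the lines of $A$ and whose edges are the non-zero entries. Two lines are of the same {\em kind\/} if both are rows or both are columns. The {\em weight\/} of a path or cycle is the sum of $\sgn a_{ij}$ over its edges, modulo~4. A cycle is {\em balanced\/} if its weight is~0. Otherwise its weight is~2.

The two perfect matchings of a cycle give two terms of the minor formed by its lines. If the cycle has $2k$ edges, of which $\nu$ are negative, the ratio of these terms has sign $(-1)^{k-1+\nu}$. So they have opposite signs iff the cycle is balanced. We call the cycle {\em singular\/} if the two terms sum to zero. Scaling lines affects neither property.

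An {\em ear\/} of a subgraph $H$ is a path with two distinct ends in $H$ and with no inner vertex or edge in~$H$. It is {\em odd\/} if it joins a row to a column. In particular, a chord of a cycle is an odd ear. A {\em theta\/} is a union of three internally disjoint paths with the same two ends. It is {\em even\/} if the ends are of the same kind and {\em odd\/} otherwise. The three paths have weights in $\{0,2\}$ in the first case and in $\{1,3\}$ in the second. Therefore:
\begin{itemize}[leftmargin=7ex]
\item[(T1)] An even theta contains exactly one or three balanced cycles.
\item[(T2)] An odd theta contains exactly zero or two balanced cycles.
\end{itemize}
The next definition is the cycle condition of~\cite{CF,BC} in our terminology.

\begin{definition}
Matrix $A$ is {\em basic\/} if every balanced cycle of $G(A)$ is singular and has no odd ear.
\end{definition}

\begin{proposition}
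\label{th:minors}
A matrix has a blocked direction iff it has a non-zero mixed minor. Such a matrix is not basic.
\end{proposition}

\begin{proof}
A blocked direction of a submatrix, padded with zeros, is a blocked direction of the whole matrix.

Let $B$ be a square submatrix whose determinant is non-zero and mixed. We use a standard argument on sign patterns~\cite{BS}. By changing only the magnitudes of the entries, we can make any non-zero term dominate. By continuity, some matrix $B'$ with the sign pattern of $B$ is singular. Let $\lambda^TB'=0$ with $\lambda\ne0$, and let $I$ be the support of~$\lambda$. For each column~$j$, the numbers $\lambda_ib_{ij}$, $i\in I$, either all vanish or take both signs. Solve $Bd=\sgn\lambda$, and then set $d_j=0$ for the columns of the first type. We still have $(Bd)_i=\sgn\lambda_i$ for $i\in I$, so $d$ is blocked.

Conversely, let $B$ be a minimal submatrix that has a blocked direction~$d$. Then $d$ and $Bd$ have no zero components. After negating some lines, we have $d>0$ and $Bd<0$, and every column of $B$ has a positive entry.

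The columns of $B$ are linearly independent. Otherwise, adding a kernel vector to $d$ would give $d'\ge0$ with a zero component and $Bd'=Bd<0$. This $d'$ would be blocked, so a column could be deleted. Moreover, every row contains the only positive entry of some column, since otherwise the row could be deleted. So there are no more rows than columns. It follows that $B$ is square and non-singular and, after permuting its columns, $b_{ii}>0$ and $b_{ij}\le0$ for $i\ne j$.

Consider the digraph with an arc $i\to j$ whenever $b_{ij}<0$. As $Bd<0$, an arc leaves every vertex. The digraph is strongly connected, because a non-empty vertex set with no leaving arc defines a principal submatrix with a blocked direction. Take a directed cycle. Its arcs and the diagonal entries of its vertices form a cycle $Z$ of $G(B)$ with equally many positive and negative edges. So $Z$ is balanced. Completing its two matchings by the remaining diagonal entries shows that $\det B$ is mixed.

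If the digraph has no other arc, then $G(B)=Z$, and $Z$ is not singular because $\det B\ne0$. Otherwise, some other arc starts on the directed cycle. Followed by a shortest directed path back to the cycle, it gives an ear of $Z$ that starts in a row and ends in a column. In both cases the matrix is not basic.
\end{proof}

Thus basic matrices are exact. The converse is false, as the $3\times3$ all-ones matrix shows. We now prove that blocks of rank one are the only reason for this.

\begin{definition}
Let $u,v$ be column vectors. Any matrix obtained by permuting the rows and the columns of
\begin{equation}
\begin{pmatrix}B&uv^T\\0&C\end{pmatrix}
\qquad\text{is a {\em 2-sum\/} of}\qquad
\begin{pmatrix}B&u\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}v^T\\C\end{pmatrix}.
\label{eq:sum}
\end{equation}
We allow $B$ to have no columns and $C$ to have no rows.
\end{definition}

\begin{proposition}
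\label{th:sum}
If all mixed minors of two matrices vanish, the same holds for their 2-sum.
\end{proposition}

\begin{proof}
A non-singular square submatrix of the 2-sum again has the form~\eqref{eq:sum}, with blocks $B',u',v',C'$. Let $\delta$ be the number of rows of $B'$ minus the number of its columns. Non-singularity implies $\delta\in\{0,1\}$. In these two cases the determinant equals, respectively,
\[
\det B'\,\det C'
\qquad\text{and}\qquad
\det\begin{pmatrix}B'&u'\end{pmatrix}\det\begin{pmatrix}v'^T\\C'\end{pmatrix},
\]
and its terms are the pairwise products of the terms of the two factors. The factors are non-zero, hence not mixed.
\end{proof}

Let $Z$ be a chordless singular cycle and $H$ the submatrix formed by its lines. Every line of $H$ has two non-zeros. So the left and right kernels of $H$ are spanned by single vectors $\lambda$ and $\mu$, which have no zero components. We say that a column outside $Z$ is {\em independent of~$Z$} if its restriction to the rows of $Z$ is not orthogonal to~$\lambda$. For a row outside~$Z$, the definition is analogous with~$\mu$.

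\begin{proposition}
\label{th:ear}
Let $Z$ be a chordless singular cycle. Let $P$ be a chordless path from a column $c$ to a row~$r$, disjoint from~$Z$, whose inner vertices have no neighbors on~$Z$. If both $c$ and $r$ are independent of~$Z$, then the lines of $Z$ and $P$ form a non-zero mixed minor.
\end{proposition}

\begin{proof}
Combining the perfect matching of $P$ with the two matchings of $Z$ shows that the minor is mixed. Write $P=c_1r_1\cdots c_lr_l$, where $c_1=c$ and $r_l=r$. Let $(z,\xi)$ be in the kernel of the submatrix, with $z$ indexed by the columns of $Z$ and $\xi$ by those of~$P$. Combining the rows of $Z$ with coefficients $\lambda$ gives $\xi_1=0$. Rows $r_1,\ldots,r_{l-1}$ then give $\xi=0$. Hence $z$ is a multiple of~$\mu$, and row $r$ gives $z=0$.
\end{proof}

\begin{proposition}
\label{th:split}
Let all mixed minors of $A$ vanish. Let $K$ be a maximal zero-free submatrix of rank one, with row set $R$ and column set~$S$, where $|R|,|S|\ge2$. Then every path from $R$ to $S$ uses an edge of~$K$. Consequently, $A$ is a 2-sum of two matrices with fewer lines, which are submatrices of $A$ up to scaling.
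\end{proposition}

\begin{proof}
Otherwise, take a shortest path from $R$ to $S$ that uses no edge of~$K$. Its inner vertices form a chordless path $P$ from a column $c\notin S$ to a row $r\notin R$. The inner vertices of $P$ have no neighbors in $R\cup S$. The restriction of $c$ to $R$ is non-zero. By maximality of~$K$, it is not proportional to the columns of~$K$, and this is witnessed by two rows from~$R$. In the same way, choose two columns from $S$ for~$r$. These four lines form a singular 4-cycle of which $c$ and $r$ are independent. By Proposition~\ref{th:ear}, this is impossible.

Let $B$ be formed by the lines reachable from $R$ without using edges of~$K$, and $C$ by the other lines. The only edges between the two sets are those of~$K$, so $A$ has the form~\eqref{eq:sum}. Each set has at least two lines, and each summand consists of one set and a single line of $K$ from the other set.
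\end{proof}

\begin{proposition}
\label{th:basic}
If all mixed minors of $A$ vanish and $G(A)$ has no balanced 4-cycle, then $A$ is basic.
\end{proposition}

\begin{proof}
By the assumption, chordless balanced cycles are singular. So it suffices to show that no balanced cycle has an odd ear. Suppose the contrary. Choose a balanced cycle $Z$ and its odd ear with the fewest vertices in total and, subject to this, with $Z$ shortest.

If $Z$ had a chord, then by (T2) the chord and one arc of $Z$ would form a shorter balanced cycle, with the other arc as an odd ear. So $Z$ is chordless and singular. The inner vertices of the ear form a path $P$ from a column $c$ to a row~$r$. By minimality, $P$ is chordless and its inner vertices have no neighbors on~$Z$. By Proposition~\ref{th:ear}, one of $c,r$ is not independent of~$Z$. Transposing $A$ if needed, we assume it is~$c$.

Scale the rows of $Z$ so that $\lambda$ is the all-ones vector. Then every column of $Z$ has one positive and one negative edge on~$Z$, and $c$ has edges of both signs to~$Z$. The neighbors of $c$ divide $Z$ into arcs. For at least two of these arcs, the edges from $c$ to the two ends have opposite signs. Let $p$ be a neighbor of $r$ on~$Z$. As $p$ is a column, one such arc $T$ does not contain~$p$. Together with~$c$, arc $T$ forms a balanced cycle~$Z'$.

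Go from $c$ along $P$ to~$r$, then to~$p$, and then along $Z$ in either direction until an end of $T$ is reached. This gives two odd ears of~$Z'$. By minimality, each of them contains all vertices of $Z$ outside~$T$. So $p$ is the only such vertex. But then $c$, $p$ and the ends of $T$ form a balanced 4-cycle.
\end{proof}

\begin{theorem}
\label{th:main}
For every real matrix $A$, the following are equivalent:
\begin{itemize}
\item[(a)] $A$ is exact.
\item[(b)] All mixed minors of $A$ vanish.
\item[(c)] $A$ can be obtained from basic matrices by repeated 2-sums.
\end{itemize}
In particular, $A$ is exact iff $A^T$ is exact.
\end{theorem}

\begin{proof}
Propositions~\ref{th:blocked} and~\ref{th:minors} give (a)$\Leftrightarrow$(b). Propositions~\ref{th:minors} and~\ref{th:sum} give (c)$\Rightarrow$(b). We prove (b)$\Rightarrow$(c) by induction on the number of lines. If there is no balanced 4-cycle, Proposition~\ref{th:basic} applies. A balanced 4-cycle is singular by~(b), so it extends to a submatrix $K$ as in Proposition~\ref{th:split}. The two resulting summands satisfy~(b).
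\end{proof}

\begin{example}
\label{ex:two}
A $\{-1,0,1\}$-matrix with at most two non-zeros in every row is basic. Indeed, all its balanced cycles are singular, and no row can be an end of an ear of a cycle. By transposition, the same holds with columns in place of rows.
\end{example}

\begin{example}
Take any rows of the form $(e_j-e_k)^T$ and add one arbitrary non-negative row. Every cycle through the added row has weight~2. Every other cycle is singular and all its rows have degree two. So this matrix is exact, too.
\end{example}

\begin{example}
Total unimodularity does not suffice. The interval matrix with rows $(1,1,0)$, $(1,1,1)$, $(0,1,1)$ has determinant $1-1-1$. Accordingly, the origin is a fixed point for
\[
\max\{\,-x_1-x_2,\;x_1+x_2+x_3,\;-x_2-x_3\,\},
\]
although all three pieces decrease along $d=(-2,3,-2)$. In general, a totally unimodular matrix is exact iff each of its non-zero minors has just one non-zero term, that is, iff it is strongly unimodular.
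\end{example}

\section{Sparsity of Exact Matrices}

Can Example~\ref{ex:two} be extended to matrices with three non-zeros in every line? The following example does so without using any block of rank one.

\begin{example}
\label{ex:W}
For $\alpha,\beta,\gamma>0$, let
\begin{equation}
W=\begin{pmatrix}
0&1&1&1\\
-1&0&\gamma&-\beta\\
-1&-\gamma&0&\alpha\\
-1&\beta&-\alpha&0
\end{pmatrix}.
\label{eq:W}
\end{equation}
The graph $G(W)$ is the three-dimensional cube. The determinant of $W$ is the square of its Pfaffian, $(\alpha+\beta+\gamma)^2$. The absolute values of its nine non-zero terms have the same sum, so all these terms are positive. Therefore, a minor of $W$ is not mixed if its complementary minor has a non-zero term. This covers all proper minors except the principal ones of order three, which vanish by skew symmetry. By Theorem~\ref{th:main}, $W$ is exact.
\end{example}

We show that this example is isolated. The core is the following statement about bipartite graphs with signed edges.

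\begin{theorem}
\label{th:cube}
Let $G$ be a simple 2-connected bipartite graph with signed edges and minimum degree at least three. If no balanced cycle of $G$ has an odd ear, then $G$ is the cube.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:cube}.
\end{proof}

\begin{theorem}
\label{th:sparse}
Let $A\in\R^{m\times n}$ have no singular zero-free $2\times2$ submatrix.
\begin{itemize}
\item[(a)] If $A$ is exact, it has at most $2(m+n)-3$ non-zeros.
\item[(b)] Let $G(A)$ be 2-connected and let every line of $A$ have at least three non-zeros. Then $A$ is exact iff it can be brought to the form~\eqref{eq:W} with $\alpha,\beta,\gamma>0$ by permuting and scaling lines.
\end{itemize}
\end{theorem}

\begin{proof}
Let $A$ be exact. A balanced 4-cycle would be singular by Theorem~\ref{th:main}, so there is none. By Proposition~\ref{th:basic}, $A$ is basic.

(a) Suppose some subgraph of $G(A)$ has $N\ge2$ vertices and more than $2N-3$ edges, and take one with $N$ smallest. Then $N\geq3$. Its minimum degree is at least three, since otherwise a vertex could be deleted. It is 2-connected, since a union of two smaller subgraphs sharing at most one vertex has at most $2(N+1)-6$ edges. By Theorem~\ref{th:cube}, it is the cube. But the cube has 8 vertices and only 12 edges.

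(b) By Theorem~\ref{th:cube}, $G(A)$ is the cube. After permuting and scaling, $A$ has zero diagonal, and its first row and column are as in~\eqref{eq:W}. Every 4-cycle of the cube has an odd ear, so it is unbalanced. A principal $3\times3$ submatrix is a 6-cycle. Adding the fourth row and two of its edges gives an even theta, whose other two cycles are a 4-cycle and a cycle with a chord. Both are unbalanced. By (T1), the 6-cycle is balanced, hence singular.

For the index sets $\{1,i,j\}$, this means $a_{ij}+a_{ji}=0$. So $A$ has the form~\eqref{eq:W} with non-zero $\alpha,\beta,\gamma$. These have equal signs because the 4-cycles through the first row are unbalanced. If they are negative, we negate the first column and the last three rows. The converse is Example~\ref{ex:W}.
\end{proof}

For instance, fix a 2-connected pattern of non-zeros with at least three entries per line, in which no two rows share two columns. Then for {\em every\/} choice of the non-zero values, some function~\eqref{eq:f} has a non-optimal fixed point.

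The factor 2 in part~(a) is best possible, as shown by the matrices with the rows $(e_j-e_k)^T$ for all $j<k$. The assumption on $2\times2$ submatrices cannot be dropped, because all matrices of rank one are exact.

\section{Recognizing Exact Matrices}

Condition~(b) of Theorem~\ref{th:main} involves exponentially many minors, but condition~(c) leads to an algorithm. We use a theorem of Liu and Yoo~\cite{LY}: for fixed $k$ and~$q$, one can decide in polynomial time whether an undirected graph has $k$ vertex-disjoint paths that join $k$ given pairs of vertices and have given lengths modulo~$q$.

\begin{theorem}
\label{th:poly}
Exactness of a matrix with entries in $\{-1,0,1\}$ can be decided in polynomial time.
\end{theorem}

\begin{proof}
All balanced cycles of such a matrix are singular. If there is a balanced 4-cycle, extend it greedily to a maximal zero-free submatrix $K$ of rank one. If some path from a row of $K$ to a column of $K$ avoids the edges of~$K$, reject by Proposition~\ref{th:split}. Otherwise, split $A$ as in the proof of that proposition and treat the two summands recursively. They again have entries in $\{-1,0,1\}$, and $A$ is exact iff both are. A matrix with $N$ lines is split into matrices with $N_1,N_2\ge3$ lines, where $(N_1-2)+(N_2-2)=N-2$. So there are fewer than $m+n$ splits.

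If there is no balanced 4-cycle, the matrix is exact iff it is basic. This holds iff no odd theta has paths of weights 1 and~3. To test it, replace each positive edge by a path of length~5 and each negative edge by a path of length~3. For every row $r$ and column~$c$, replace each of $r,c$ by three copies with the same neighbors. Then look for three disjoint paths between corresponding copies, with lengths $(1,3,1)$ or $(1,3,3)$ modulo~4.
\end{proof}

Unless $\mathrm{NP}=\mathrm{coNP}$, one-sided exactness has no efficiently verifiable certificates. Hardness appears as soon as two rows are added to a system of difference constraints.

\begin{theorem}
\label{th:hard}
Deciding whether an integer matrix is one-sidedly exact is coNP-complete, even if every row has two non-zeros and all entries are in $\{0,\pm1,\pm2\}$.
\end{theorem}

\begin{proof}
Once its signs and the blocking rows are fixed, a one-sidedly blocked direction is any solution of a linear system of equations and strict inequalities. So it can be chosen of polynomial size, and the problem is in coNP by Proposition~\ref{th:blocked}.

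Given a loopless digraph on $[n]$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to~$t_2$~\cite{FHW}. Let $A$ have the row $(e_j-e_k)^T$ for every arc $j\to k$, and two more rows $\tau^T$ and $\sigma^T$, where
\[
\tau=e_{t_1}+2e_{t_2},\qquad \sigma=-2e_{s_1}-e_{s_2}.
\]
We show that the paths exist iff $A$ has a one-sidedly blocked direction.

Given the paths, let $d$ be close to $1$ on the first path, close to $-1$ on the second, strictly increasing along both, and zero elsewhere. Then $\tau^Td<0$ and $\sigma^Td<0$. Vertex $t_1$ is blocked by~$\tau$, and every other vertex of the first path by the row of its outgoing arc. Vertex $s_2$ is blocked by~$\sigma$, and every other vertex of the second path by the row of its incoming arc.

Conversely, let $d$ be one-sidedly blocked. If $d_j>0$, then either some arc $j\to k$ has $d_k>d_j$, or $j\in\{t_1,t_2\}$ and $\tau^Td<0$. Iterating this, and arguing symmetrically for $d_j<0$, we obtain:
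\begin{itemize}
\item If $d_j>0$, then $\tau^Td<0$ and $d$ increases along some directed path from $j$ to $\{t_1,t_2\}$.
\item If $d_j<0$, then $\sigma^Td<0$ and $d$ increases along some directed path from $\{s_1,s_2\}$ to~$j$.
\end{itemize}
These paths may have length zero. In the first case $d_{t_1}d_{t_2}<0$, and in the second $d_{s_1}d_{s_2}<0$. As $d\ne0$, both cases therefore occur. So a path on which $d>0$ joins one of $s_1,s_2$ to one of $t_1,t_2$, and a path on which $d<0$ joins the other two. The paths are disjoint. If they led from $s_1$ to $t_2$ and from $s_2$ to~$t_1$, we would have
\[
\tau^Td+\sigma^Td=2(d_{t_2}-d_{s_1})+(d_{t_1}-d_{s_2})\ge0,
\]
a contradiction.
\end{proof}

We do not know whether Theorem~\ref{th:poly} extends to all rational matrices. What is missing is a test that all balanced cycles are singular, given that none of them has an odd ear.

\appendix

\section{Proof of Theorem~\ref{th:cube}}
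\label{sec:cube}

Throughout, $G$ satisfies the assumptions of Theorem~\ref{th:cube}, and we call its two vertex classes rows and columns. Note that balanced cycles of $G$ are chordless.

\subsection{An Extremal Cycle}

We use the following classical fact: a simple graph with at least four vertices and no subdivision of $K_4$ has two non-adjacent vertices of degree at most two. (It is a spanning subgraph of a graph built by pasting triangles along edges, see \cite[\S7.3]{Diestel}.) A subdivision of $K_4$ in $G$ has two branch vertices of the same kind. So it contains an even theta and, by (T1), a balanced cycle. In particular, $G$ has a balanced cycle.

As is usual in the study of non-separating cycles~\cite{TT}, we choose a balanced cycle $Z$ and a component $D$ of $G-Z$ so that $D$ is as large as possible. The {\em attachments\/} of a component of $G-Z$ are its neighbors on~$Z$. Every vertex of $Z$ is an attachment of some component, because its degree is at least three. Every component has at least two attachments, and they are of the same kind because $Z$ has no odd ear. By symmetry, we assume that the set $X$ of attachments of $D$ consists of rows. We fix $x\in X$. The maximality of $D$ implies:
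\begin{equation}
\text{every balanced cycle disjoint from $D$ contains all of $X$.}
\label{eq:max}
\end{equation}

\subsection{Components Attached to Columns}

\begin{proposition}
\label{th:hub}
Let $K$ be a component of $G-Z$ attached to columns. Every cycle formed by an arc of $Z$ and an ear through $K$ is unbalanced, and $K$ is a single row.
\end{proposition}

\begin{proof}
An ear through $K$ forms an even theta with~$Z$. By (T1), the two cycles containing the ear are both balanced or both unbalanced. One of them misses~$x$, so both are unbalanced by~\eqref{eq:max}.

It remains to show that $K$ contains no column. Suppose it contains a column~$v$. Consider paths from $v$ to $Z$ that are disjoint except for $v$ and meet $Z$ only in their ends. If there are three of them, they form an even theta with two of the three arcs between their ends. All three cycles of this theta are unbalanced by the first claim, contrary to (T1).

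So the maximum number of such paths is two. By Menger's theorem, there are vertices $s,t\ne v$, one on each of two such paths, that meet all paths from $v$ to~$Z$. Let $K'\subseteq K$ be the component of $G-\{s,t\}$ containing~$v$. The final parts of the two paths, from $s$ and $t$ onward, avoid~$K'$. Joining their ends along $Z-x$ gives a path $P$ from $s$ to $t$ that avoids $K'$, $D$ and~$x$.

Take the subgraph induced by $K'\cup\{s,t\}$ and add the edge $st$ if it is missing. This graph has at least four vertices, and only the adjacent vertices $s,t$ can have degree less than three. So it contains a subdivision of~$K_4$. Replacing the added edge by $P$ gives a subdivision of $K_4$ in $G$ that avoids $D$ and~$x$. This contradicts~\eqref{eq:max}.
\end{proof}

\begin{proposition}
\label{th:onehub}
Exactly one component of $G-Z$ is attached to columns.
\end{proposition}

\begin{proof}
There is at least one. By Proposition~\ref{th:hub}, it is a single row~$h$. The neighbors of $h$ divide $Z$ into at least three arcs, which we call the {\em sectors\/} of~$h$. By the same proposition, replacing a sector with the two-edge path through $h$ changes the weight by~2.

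Suppose $h'$ is another such row. If a sector of $h$ and a sector of $h'$ share no edge, then replacing both gives a balanced cycle disjoint from~$D$. Let $S$ be the sector of $h$ containing~$x$. As $x$ is a row, it is an inner vertex of~$S$. So, by~\eqref{eq:max}, every sector of $h'$ shares an edge with~$S$. At most two sectors of $h'$ have an end of $S$ as an inner vertex. Hence some sector $S'$ of $h'$ is contained in~$S$.

Let $T$ be a sector of $h$ next to~$S$. Replacing $T$ and $S'$ gives a balanced cycle. The edge from $h$ to the end of $S$ that is not on $T$ is a chord of this cycle, a contradiction.
\end{proof}

Thus a single row $h$ is adjacent to all columns of $Z$ and to nothing else. Let $k\ge3$ be the number of these columns. Replacing any one row of $Z$ by $h$ changes the weight by~2.

\subsection{Components Attached to Rows}

\begin{proposition}
\label{th:hexagon}
We have $k=3$, the set $X$ consists of all three rows of~$Z$, and $G-Z$ has no components other than $D$ and~$\{h\}$. Moreover, let $Q$ be an ear of $Z$ through~$D$, let $z$ be the row of $Z$ not on~$Q$, and let $G'$ be the subgraph induced by $D\cup X$. Then:
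\begin{itemize}
\item[(a)] $Q$ has no odd ear in $G'$.
\item[(b)] No path in $G'$ from $z$ to $Q$ meets $Q$ for the first time in a row.
\end{itemize}
\end{proposition}

\begin{proof}
First let $Q$ be any ear of $Z$ whose ends $y,y'$ are rows. It avoids~$h$. The cycle formed by $Q$ and either arc of $Z$ between $y$ and $y'$ has an odd ear: go from a column of this arc to~$h$, then to the neighbor of $y$ on the other arc, and then to~$y$. So the cycle is unbalanced. If the arc has at least two columns, replacing one of its inner rows by $h$ gives a balanced cycle. This cycle is chordless, so the arc has exactly two columns.

Hence both arcs have at most two columns. As $k\ge3$, one of them has exactly two. It yields a balanced cycle $Z_Q$, which consists of $Q$, these two columns, and~$h$.

If $Q$ avoids~$D$, then $X\subseteq\{y,y'\}$ by~\eqref{eq:max}, and so $X=\{y,y'\}$. Every row of $Z$ outside $X$ would be an end of such an ear. Therefore $X$ contains all $k\ge3$ rows, which in turn shows that no such ear exists. So $D$ is the only component attached to rows. An ear through $D$ between consecutive rows leaves an arc with $k-1$ columns, so $k=3$.

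An odd ear of $Q$ in $G'$ would be an odd ear of~$Z_Q$, which proves~(a). Row $z$ is adjacent to the two columns that $Z_Q$ shares with~$Z$. A path as in~(b), extended by an edge to one of them, would also be an odd ear of~$Z_Q$.
\end{proof}

\begin{proposition}
\label{th:tripod}
The component $D$ is a single column.
\end{proposition}

\begin{proof}
A {\em tripod\/} is a union of three paths in~$G'$, its {\em legs\/}, which lead from a {\em center\/} in $D$ to the three rows of $X$ and are otherwise disjoint. A tripod exists because $D$ is connected. In the rest of the proof, ears of tripods are taken in~$G'$. As $G$ is 2-connected and the tripod contains~$X$, every edge of $G'$ that is not in a tripod but has an end in it starts an ear. In particular, every inner vertex of a leg is an end of an ear.

Any two legs form an ear of $Z$ through~$D$. By Proposition~\ref{th:hexagon}, every tripod therefore has the following properties:
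\begin{itemize}
\item Its center is a column, by~(b).
\item It has no odd ear, by~(a).
\item No ear joins rows $y,y'$ on different legs. Otherwise, this ear and the parts of the two legs from $y$ and $y'$ to $X$ would form an ear $Q$ of~$Z$. The path along the third leg and through the center to $y$ would then violate~(b).
\end{itemize}

Fix a tripod $T$. We claim that no ear of $T$ has both ends on one leg. Otherwise, choose such an ear $E$ for which the part $S$ of the leg between its ends is shortest. The ends are of the same kind, so $S$ has an inner vertex $u$ of the other kind. Let $E'$ be an ear from $u$ to a vertex~$u'$. Then $u'$ is of the same kind as~$u$, and $u'\notin S$ by the choice of~$E$. The ears $E$ and $E'$ are disjoint, since otherwise their union would contain an odd ear of~$T$. Replacing $S$ by $E$ gives a new tripod. The path from an end of $S$ along $S$ to~$u$, and then along $E'$ to~$u'$, is an odd ear of this tripod. This contradiction proves the claim.

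So every ear of $T$ joins two columns. Hence no leg has an inner row. As each leg joins a column to a row, it is a single edge. Then $T$ has only one column, so it has no ears at all, and $G'=T$.
\end{proof}

By Propositions~\ref{th:onehub}--\ref{th:tripod}, $G$ consists of the 6-cycle~$Z$, a row adjacent to its three columns, and a column adjacent to its three rows. This graph is the cube, which proves Theorem~\ref{th:cube}.

\end{document}
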